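\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,caption}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Sensitivity of Coupled Best Proximity Points to Errors in the Response Functions: Lower Bounds and a Characterization of Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dzhabarova, Kabaivanov, Ruseva and Zlatanov model a duopoly with disjoint production sets by a cyclic contraction of type two in a uniformly convex Banach space $X$. We study how far the equilibrium can move when the response functions change by $\eps$, for fixed constants $\alpha,\beta>0$ with $k=\alpha+\beta<1$. If $\dim X\ge3$, no estimate $L\eps$ with $L<1/(1-\sqrt k)$ holds for all such models, and the estimate with $L=1/(1-\sqrt k)$ holds if and only if $X$ is a Hilbert space. In these dimensions we also characterize the norms that admit some finite $L$, and show that they are all equivalent to Hilbert norms. If $\dim X=\infty$, an estimate $O(\eps^\theta)$ requires $\theta\le p_X/q_X$, the ratio of the type and cotype indices. For Banach lattices this ratio is the supremum of the exponents attainable by renorming. In $L_r$ of dimension at least three the exact order is $\eps^{\min\{r/2,2/r\}}$, and for every norm with a modulus of convexity of power type we find the order up to a logarithmic factor. The general lower bounds use only affine response functions on convex domains.
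\end{abstract}

\begin{keyword}
coupled best proximity points \sep duopoly equilibrium \sep data dependence \sep type and cotype
\MSC[2020] 47H10 \sep 46B20 \sep 46C15 \sep 41A25
\end{keyword}

\end{frontmatter}

\section{Introduction}

The Banach contraction principle tolerates inexact data. If two contractions with constant $k$ differ by at most $\eps$, then their fixed points differ by at most $\eps/(1-k)$, whatever the underlying metric space. For maps between two disjoint sets, fixed points are replaced by best proximity points. Eldred and Veeramani \cite{EV} proved that these exist and are unique for cyclic contractions on closed convex subsets of a uniformly convex Banach space. The corresponding notions for maps of two variables are coupled fixed points \cite{GL} and coupled best proximity points \cite{SK}.

Dzhabarova, Kabaivanov, Ruseva and Zlatanov \cite{DKRZ} adapted these notions to duopoly markets, where each firm chooses its next output as a function of the current outputs of both. Their contractions of type one satisfy error estimates of the Banach form. Their contractions of type two describe firms with disjoint production sets, and the error estimates for them involve the modulus of convexity. The authors propose to calibrate the response functions to observed behavior. A calibrated function is never exact, so we ask how the equilibrium of a pair of type two reacts to an error in the pair.

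Error estimates for the iterations of one given cyclic map were obtained in \cite{Z,IZ}. Later work has relaxed the contractive condition in the duopoly model \cite{KZZ} and the geometric hypotheses for existence \cite{ZZ}. The closest stability result known to us is due to Gupta and Rohilla \cite{GR}. For a related class of coupled contractions with constant $\lambda$, they place an $\eps$-approximate solution within $(\eps+(3-\lambda)d)/(1-\lambda)$ of the exact one, where $d$ is the distance between the sets. This bound does not tend to zero with $\eps$. Data dependence for a different class, set-valued proximal contractions, is considered in \cite{CMKM}.

When the moduli of smoothness and convexity have power types $p$ and $q$, a bound $O(\eps^{p/q})$ can be read off from the a priori estimate of \cite{DKRZ}. Theorem \ref{th:upper} gives a direct proof. Our main purpose is to show how little this bound can be improved. Theorem \ref{th:two} determines the worst case up to a logarithm for each norm with a modulus of convexity of power type. Theorem \ref{th:type} shows that in infinite dimensions no renorming gives an exponent above the ratio of the type and cotype indices. In dimension at least three, Theorem \ref{th:lip} describes the norms for which a linear estimate holds, and Theorem \ref{th:hilbert} shows that Hilbert spaces, and only they, have the smallest constant.

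The main difficulty is that the domain must be convex. Bad behavior of the norm at one point and one scale does not directly give an example, because the contractive condition must also hold at all smaller scales. We overcome this with a selection lemma for convex functions in the plane (Lemma \ref{lem:plane}), which needs no smoothness. In the application section we give an explicit market with three goods.

\section{Preliminaries}

Throughout, $X$ is a real uniformly convex Banach space with $\dim X\ge2$. We fix $\alpha,\beta>0$ with $k=\alpha+\beta<1$ and put $\gamma=\min\{\alpha,\beta\}$.

\begin{definition}[\cite{DKRZ}]\label{def:two}
Let $A_x,A_y\subset X$ and $D\subseteq A_x\times A_y$ be nonempty, closed and convex, and let $d=\dist(A_x,A_y)>0$. A map $(F,f):D\to D$ is a cyclic contraction of type two, or briefly a pair of type two, if
\begin{equation}\label{eq:two}
\|F(x,y)-f(u,v)\|\le\alpha\|x-v\|+\beta\|y-u\|+(1-k)d
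\end{equation}
for all $(x,y),(u,v)\in D$. An equilibrium is a point $(\xi,\eta)\in D$ with $\xi=F(\xi,\eta)$ and $\eta=f(\xi,\eta)$.
\end{definition}

By \eqref{eq:two}, an equilibrium satisfies $\|\xi-\eta\|=d$, so it is a coupled best proximity point. Theorem 2 of \cite{DKRZ} states that it exists and is unique.

\begin{definition}
Consider all sets $A_x,A_y,D$ as above with $d=1$, and all pairs $(F,f)$, $(\tilde F,\tilde f)$ of type two such that $\|F-\tilde F\|\le\eps$ and $\|f-\tilde f\|\le\eps$ on $D$. We denote by $\omega_X(\eps)$ the supremum of $\|\xi-\tilde\xi\|$, where $(\xi,\eta)$ and $(\tilde\xi,\tilde\eta)$ are their equilibria. We put
$$L_X=\sup_{\eps>0}\frac{\omega_X(\eps)}{\eps}.$$
\end{definition}

By scaling, the best bound for arbitrary $d$ is $d\,\omega_X(\eps/d)$. The function $\omega_X$ is nondecreasing, and $\omega_Y\le\omega_X$ for every closed subspace $Y$.

We write $\delta_X$ for the modulus of convexity and put
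$$
\Delta(x,v)=\|x+v\|+\|x-v\|-2\|x\|,\qquad \rho_X(t)=\tfrac12\sup\{\Delta(x,v):\|x\|=1,\ \|v\|\le t\}.
$$
Thus $\rho_X$ is the modulus of smoothness. The function $\Delta$ is positively homogeneous in $(x,v)$. It is nonnegative, even, convex and $2$-Lipschitz in $v$, and
\begin{equation}\label{eq:basic}
2\|v\|-2\|x\|\le\Delta(x,v)\le2\|v\|,\qquad \Delta(x,tv)\le t\Delta(x,v)\quad(0\le t\le1).
\end{equation}
A functional $\varphi$ norms $x\neq0$ if $\|\varphi\|=1$ and $\varphi(x)=\|x\|$. We write $x\perp v$ (Birkhoff orthogonality) if some functional norming $x$ vanishes at $v$.

\begin{definition}\label{def:Omega}
We denote by $\Omega_X(\eps)$ the supremum of $\|v\|$ over all $x,v,e\in X$ with $\|x\|=1$, $x\perp v$, $\|e\|\le\eps$ and $\Delta(x,v)\le\Delta(x,e)$.
\end{definition}

\begin{lemma}\label{lem:norm}
Let $\varphi$ norm $x$ and let $\pi v=v-\varphi(v)x/\|x\|$.
\begin{enumerate}[\normalfont (i)]
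\item If $\|v\|\le\|x\|/2$, then $\Delta(x,\pi v/2)\le\Delta(x,v)\le\Delta(x,2\pi v)$.
\item If $\|x\|=1$ and $\varphi(v)=0$, then $\Delta(x,v)\ge2\delta_X\big(\|v\|/(1+\|v\|)\big)$.
\item If $\|x\|=1$, $\varphi(v)=0$ and $\|y-x\|\le1/2$, then $\dist(v,\R y)\ge\|v\|/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may take $\|x\|=1$. The function $\chi(s,w)=\|sx+w\|-s$ is nonincreasing in $s$, and $\Delta(x,v)=\chi(1+a,\pi v)+\chi(1-a,-\pi v)$ with $a=\varphi(v)$. Since $1\pm a\in[1/2,2]$, this lies between $2\Delta(x,\pi v/2)$ and $\frac12\Delta(x,2\pi v)$.

(ii) Let $r=\|x+v\|\in[1,1+\|v\|]$. The midpoint of $x/r$ and $(x+v)/r$ has norm at least $1/r$. Hence $\delta_X(\|v\|/r)\le1-1/r\le r-1$. Add the same inequality for $-v$.

(iii) For every $a\in\R$ we have $\|v-ay\|\ge|a|\varphi(y)\ge|a|/2$. Thus $\|v\|\le\|v-ay\|+\frac32|a|\le4\|v-ay\|$.
\end{proof}

We will need two classical results. The first is the Besicovitch covering theorem for squares, after a linear change of variables.

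\begin{lemma}[{\cite[Chapter I]{G}}]\label{lem:bes}
There is an absolute constant $B\ge1$ with the following property. Let $\Pi_0\subset\R^2$ be a closed parallelogram centered at $0$, let $E\subset\R^2$ be bounded, and let $(s_x)_{x\in E}$ be a bounded family of positive numbers. Then some countable subfamily of $\{x+s_x\Pi_0:x\in E\}$ covers $E$ and covers no point more than $B$ times.
\end{lemma}

Let $p_X$ be the supremum of the Rademacher types of $X$, and $q_X$ the infimum of its cotypes. They do not change under equivalent renorming, and uniform convexity gives $1<p_X\le2\le q_X<\infty$.

\begin{lemma}[Maurey--Pisier \cite{MP}]\label{lem:mp}
Let $\dim X=\infty$, $r\in\{p_X,q_X\}$ and $N\in\mathbb N$. There are $a_1,\dots,a_N\in X$ such that $\frac12\|c\|_r\le\|\sum c_ia_i\|\le\|c\|_r$ for all $c\in\R^N$.
\end{lemma}

We fix the absolute constants $\Lambda=\sqrt{27B}$ and $C_0=2^{15}\Lambda^3$.

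\section{Main Results}

\subsection{Upper estimates}

We first pass to a self-map of the set where the distance is attained. Reductions of this kind are standard in the subject; see for instance \cite{GK}.

\begin{lemma}\label{lem:red}
\begin{enumerate}[\normalfont (i)]
\item Let $(F,f)$ be a pair of type two with $d=1$ and equilibrium $(\xi,\eta)$. Put $h=\xi-\eta$ and $P=\{w:(h+w,w)\in D\}$. Every $(x,y)\in D$ with $\|x-y\|=1$ has $x-y=h$. The set $P$ is convex, and $P-P\subset\ker\varphi$ for some $\varphi$ norming $h$. There is $T:P\to P$ with $(F,f)(h+w,w)=(h+Tw,Tw)$ and
\begin{equation}\label{eq:T}
\Delta(h,Tw-Tw')\le k\,\Delta(h,w-w')\qquad(w,w'\in P).
\end{equation}
\item Let $\varphi$ norm $y$, let $P\subset\ker\varphi$ be nonempty, compact and convex, and put $\psi(w)=\|y+w\|-\|y\|$. Let $T:P\to P$ satisfy
\begin{equation}\label{eq:conv}
\psi(Tw-Tw')\le\alpha\psi(w-w')+\beta\psi(w'-w)\qquad(w,w'\in P).
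\end{equation}
Then $(y+w,w)\mapsto(y+Tw,Tw)$ is a pair of type two with $A_x=y+P$, $A_y=P$, $D=\{(y+w,w):w\in P\}$ and $d=\|y\|$. For \eqref{eq:conv} it suffices that $\Delta(y,Tw-Tw')\le\gamma\Delta(y,w-w')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Separating $A_x-A_y$ from the open unit ball gives $\varphi$ of norm one with $\varphi\ge1$ on $A_x-A_y$. By strict convexity $h$ is the only unit vector at which $\varphi$ equals $1$. This proves the first claim. For $w,w'\in P$ we have $\varphi(h\pm(w-w'))\ge1$, so $\varphi(w-w')=0$. By \eqref{eq:two}, pairs at distance $1$ are mapped to pairs at distance $1$, which defines $T$. On such pairs \eqref{eq:two} is exactly \eqref{eq:conv} with $y=h$. Interchanging $w,w'$ and adding gives \eqref{eq:T}.

(ii) The functional $\varphi$ shows that $\psi\ge0$ on $\ker\varphi$. Hence $d=\|y\|$, and \eqref{eq:two} is again \eqref{eq:conv}. The last claim follows from $\psi\ge0$ and $\Delta(y,w)=\psi(w)+\psi(-w)$.
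\end{proof}

Two constant maps on a segment $P$ show that $\omega_X(\eps)\ge\eps$.

Now take two pairs as in the definition of $\omega_X(\eps)$. With the notation of Lemma \ref{lem:red}(i), put
$$H=\ker\varphi,\qquad \Psi=\Delta(h,\cdot),\qquad u=\tilde\xi-\xi=\tilde\eta-\eta,\qquad e=\tilde\eta-T\tilde\eta.$$
Then \eqref{eq:T} gives
\begin{equation}\label{eq:ue}
u,e\in H,\qquad\|e\|\le\eps,\qquad\Psi(u-e)\le k\Psi(u).
\end{equation}
Since $\Psi$ is $2$-Lipschitz and convex, it follows that
\begin{equation}\label{eq:grow}
(1-k)\Psi(u)\le2\eps,\qquad \Psi(u+\lambda e)\ge\big(1+\lambda(1-k)\big)\Psi(u)\quad(\lambda\ge0).
\end{equation}

\begin{theorem}\label{th:upper}
\begin{enumerate}[\normalfont (I)]
\item For every $\eps>0$ we have $\omega_X(\eps)\le1+\eps/(1-k)$.
\item Let $\delta_X(t)\ge Ct^q$ and $\rho_X(t)\le Kt^p$. Whenever the right side is at most $1$,
$$\omega_X(\eps)\le2\left(\frac{2K}{C}\right)^{1/q}\left(\frac{2\eps}{1-k}\right)^{p/q}.$$
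\item If $X$ is a Hilbert space, then $\omega_X(\eps)\le\eps/(1-\sqrt k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(I) Combine \eqref{eq:basic} and \eqref{eq:grow}.

(II) For $\lambda=2/(1-k)$ we get from \eqref{eq:grow}
$$
\Psi(u)\le\Psi(u+\lambda e)+\Psi(u-\lambda e)-2\Psi(u)=\Delta(h+u,\lambda e)+\Delta(h-u,\lambda e)\le4\rho_X(\lambda\eps).
$$
The last step uses $\|h\pm u\|\ge1$. By Lemma \ref{lem:norm}(ii), $C\big(\|u\|/(1+\|u\|)\big)^q\le2K(\lambda\eps)^p$, and the estimate follows.

(III) On $H$ we have $\Psi(w)=2\sqrt{1+\|w\|^2}-2$, an increasing concave function of $\|w\|^2$. Thus $\Psi(u-e)\le k\Psi(u)\le\Psi(\sqrt k\,u)$, and so $\|u-e\|\le\sqrt k\,\|u\|$.
\end{proof}

{\bf Remark:} The order in (II) is the one given by the a priori estimate of \cite{DKRZ} with initial guess $(\tilde\xi,\tilde\eta)$, since then $\|x_0-y_0\|=1$ and $\|x_0-y_1\|\le1+2\rho_X(\eps)$. The same combination of moduli appears in Bj\"ornest{\aa}l's estimate for metric projections \cite{Bj}.

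This initial guess also shows that the lower bounds below limit error estimates for a single pair. Suppose that $\Phi$ is nondecreasing and $\|x_0-\xi\|\le\Phi(\|x_0-F(x_0,y_0)\|)$ for all pairs of type two and all initial guesses with $\|x_0-y_0\|=d=1$. Then $\Phi\ge\omega_X$.

\subsection{Construction of sensitive affine pairs}

For $g:\R^2\to\R$ we put $\Delta_g(x,z)=g(x+z)+g(x-z)-2g(x)$. We write $g_{aa}$ for the second derivative along the vector $a$, and $g_{ij}$ for the second partial derivatives. The standard basis is $e_1,e_2$, and $|z|_1=|z_1|+|z_2|$. We begin with the parallelogram identity known from the wave equation.

\begin{lemma}\label{lem:wave}
Let $g\in C^2(\R^2)$, let $a,b$ be linearly independent, and let $\Pi=x+{\rm conv}\{\pm a,\pm b\}$. Then
$$\Delta_g(x,a)-\Delta_g(x,b)=\frac1{|\Pi|}\int_\Pi(g_{aa}-g_{bb}).$$
\end{lemma}

\begin{proof}
Integrate $\partial_s\partial_t\,g\big(x+\frac{s+t}2a+\frac{s-t}2b\big)=\frac14(g_{aa}-g_{bb})$ over $[-1,1]^2$.
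\end{proof}

The next lemma turns one inequality between second differences into an inequality at all small scales, at a nearby point.

\begin{lemma}\label{lem:plane}
Let $g:\R^2\to\R$ be convex, and $G$-Lipschitz in the first variable. Suppose that $\Delta_g(0,e_1)-\Delta_g(0,2e_2)\ge\sigma>0$, and let $n\ge1$ be an integer with $2^n>4G/\sigma$. Then there are $x\in\R^2$ and $\kappa\in\R$ with $|x|_1\le2$ and $|\kappa|\le\Lambda$ such that, for $u=(-\kappa,1)$ and $\ell(z)=z_1+\kappa z_2$,
\begin{equation}\label{eq:plane}
\Delta_g\left(x,\frac{\ell(z)}{16\Lambda^2}\,u\right)\le\Delta_g(x,z)\qquad\text{whenever }|z|_1\le\frac1n.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $g$ is smooth with positive definite Hessian. Indeed, let $\zeta_m$ be standard mollifiers. For large $m$ the functions $g*\zeta_m+m^{-1}(1+x_1^2+x_2^2)^{1/2}$ satisfy the hypotheses with slightly changed $G,\sigma$ and the same $n$. They converge to $g$ locally uniformly, so any limit point of the corresponding $(x,\kappa)$ works for $g$.

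Put $d\mu=g_{11}\,dx$ and $\kappa(x)=g_{12}(x)/g_{11}(x)$. Completing the square gives
\begin{equation}\label{eq:square}
g_{aa}\ge g_{11}\,(a_1+\kappa a_2)^2\qquad(a\in\R^2).
\end{equation}

\emph{Step 1: choice of a region.} Let $Q_r=\{|x|_1\le r\}$. For $1\le r\le2$ we have $\Delta_g(0,re_1)-\Delta_g(0,re_2)\ge\sigma$. By Lemma \ref{lem:wave}, $\mu(Q_r)\ge2\sigma+\int_{Q_r}g_{22}$. Integration along horizontal lines gives $\mu(Q_2)\le8G$, so $\mu(Q_2)<2^n\mu(Q_1)$. Hence for some $r\in\{1,1+\frac1n,\dots,2-\frac1n\}$ the sets $Q=Q_r$ and $Q'=Q_{r+1/n}$ satisfy
$$\mu(Q')\le2\mu(Q),\qquad\int_{Q'}g_{22}\le\mu(Q').$$

\emph{Step 2: choice of the point.} We remove three kinds of sets from $Q$, reading $\mu$ as an outer measure.

Let $E_0=\{x\in Q:|\kappa(x)|>\Lambda\}$. By \eqref{eq:square} with $a=e_2$, we have $\mu(E_0)\le\Lambda^{-2}\mu(Q')$.

Let $E_1$ consist of the $x\in Q$ such that $\Delta_g(x,se_1)\le\Delta_g(x,se_2/\Lambda)$ for some $0<s\le1/n$. The corresponding parallelogram $\Pi$ lies in $Q'$, and Lemma \ref{lem:wave} gives $\mu(\Pi)\le\Lambda^{-2}\int_\Pi g_{22}$. By Lemma \ref{lem:bes}, $\mu(E_1)\le B\Lambda^{-2}\mu(Q')$.

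Finally, let $w\in\{1,\frac12,\frac14,\dots\}$, $i\in\mathbb Z$ and $a=(-iw,1)$. Let $E_{w,i}$ consist of the $x\in Q$ such that
$$
|\kappa(x)-iw|>\Lambda\sqrt w\qquad\text{and}\qquad\Delta_g(x,sa)\le\Delta_g(x,swe_1)\ \text{ for some $s>0$ with $|sa|_1\le1/n$}.
$$
The corresponding parallelogram $\Pi$ again lies in $Q'$. Lemma \ref{lem:wave} and \eqref{eq:square} give $\int_\Pi(\kappa-iw)^2d\mu\le w^2\mu(\Pi)$. Applying Chebyshev's inequality twice, we get
$$
\mu(\Pi\cap E_{w,i})\le\frac w{\Lambda^2}\,\mu(\Pi)\le\frac{4w}{3\Lambda^2}\,\mu\big(\Pi\cap\{|\kappa-iw|<2w\}\big).
$$
For fixed $w$ and $i$ these parallelograms are homothetic, so Lemma \ref{lem:bes} yields
$$
\mu(E_{w,i})\le\frac{4Bw}{3\Lambda^2}\,\mu\big(Q'\cap\{|\kappa-iw|<2w\}\big).
$$
For fixed $w$, a point satisfies $|\kappa-iw|<2w$ for at most four integers $i$. The sum of all the values of $w$ is $2$. Therefore the removed sets have total measure at most
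$$\Big(1+B+\frac{32}3B\Big)\Lambda^{-2}\mu(Q')\le\frac{13}{27}\,\mu(Q')<\mu(Q).$$
We fix $x\in Q$ outside all of them and put $\kappa=\kappa(x)$.

\emph{Step 3: proof of \eqref{eq:plane}.} Let $0<|z|_1\le1/n$. The set $\{z':\Delta_g(x,z')\le\Delta_g(x,z)\}$ is a symmetric convex body. Let $N$ be its gauge and put $\nu=1/N(e_1)$. Then $N(z)=1$ and $\Delta_g(x,\nu e_1)=\Delta_g(x,z)$. We must show that $|\ell(z)|N(u)\le16\Lambda^2$.

Suppose first that $|z_2|\le2\nu$, and put $s=\min\{\nu,1/n\}$. Then $N(se_1)\le1$. Since $x\notin E_1$, also $N(se_2/\Lambda)\le1$. Thus $N(u)\le2\Lambda/s$. If $s=1/n$, then $|\ell(z)|\le\Lambda s$. If $s=\nu$, then the identity $\ell(z)e_1=z-z_2u$ gives $|\ell(z)|\le(1+4\Lambda)s$. In both cases $|\ell(z)|N(u)\le10\Lambda^2$.

Suppose now that $|z_2|>2\nu$. Choose a dyadic $w\le1$ and an integer $i$ with
$$\frac{2\nu}{|z_2|}\le w<\frac{4\nu}{|z_2|},\qquad\Big|\frac{z_1}{z_2}+iw\Big|\le\frac w2.$$
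The vector $a=(-iw,1)=z/z_2-(z_1/z_2+iw)e_1$ satisfies
$$N(a)\le\frac1{|z_2|}+\frac w{2\nu}\le\frac w\nu.$$
For $s=\nu/w\le|z_2|/2$ we therefore have $\Delta_g(x,sa)\le\Delta_g(x,swe_1)$ and $|sa|_1\le|z|_1/2+\nu/2\le1/n$. Since $x\notin E_{w,i}$, it follows that $|\kappa-iw|\le\Lambda\sqrt w$. Consequently
$$
N(u)\le N(a)+\frac{|\kappa-iw|}\nu\le\frac{2\Lambda\sqrt w}\nu,\qquad|\ell(z)|\le|z_2|\Big(\frac w2+\Lambda\sqrt w\Big)\le2\Lambda\sqrt w\,|z_2|.
$$
The product is at most $4\Lambda^2w|z_2|/\nu\le16\Lambda^2$.
\end{proof}

\begin{lemma}\label{lem:market}
Let $x,v,e\in X$ satisfy $\|x\|=1$, $x\perp v$, $\|v\|\ge C_0\|e\|$ and $\sigma=\Delta(x,e)-\Delta(x,v)>0$. Then $\|e\|<1$, and for every integer $n\ge1$ with $2^n>4\|e\|/\sigma$,
$$
\omega_X\left(\frac{\|e\|}n\right)\ge\frac{\gamma\|v\|}{C_0\,n}.
$$
This bound is realized by two affine pairs that differ by a constant, with $A_x$ and $A_y$ parallelograms.
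\end{lemma}

\begin{proof}
By \eqref{eq:basic}, $2\|v\|-2<2\|e\|\le\|v\|$. Hence $\|v\|<2$ and $\|e\|<2/C_0$. Put $Jz=z_1e+z_2v/16$, so that $\|Jz\|\le|z|_1/8$.

Lemma \ref{lem:plane} applies to $g(z)=\|x+Jz\|$ with $G=\|e\|$. Let $x^*$ and $\kappa$ be the point and the number it gives. Put $y=x+Jx^*$, $U=v/16-\kappa e$ and $b=1/(2\Lambda n)$. Then $\|y-x\|\le1/4$. Inequality \eqref{eq:plane} for $z=se_1+t(-\kappa,1)$ reads
$$
\Delta\Big(y,\frac{sU}{16\Lambda^2}\Big)\le\Delta(y,se+tU)\qquad(|s|,|t|\le b).
$$
Both increments have norm at most $1/8\le\|y\|/2$.

Let $\pi$ be the projection of Lemma \ref{lem:norm} associated with a functional norming $y$. Put $E=\pi e$, $V=\pi U$ and $c=1/(64\Lambda^2)$. We apply Lemma \ref{lem:norm}(i) to both sides and replace $(s,t)$ by $(s/2,t/2)$. This gives
\begin{equation}\label{eq:EV}
\Delta(y,csV)\le\Delta(y,sE+tV)\qquad(|s|,|t|\le b).
\end{equation}
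We have $\|E\|\le2\|e\|$, and Lemma \ref{lem:norm}(iii) gives $\|V\|\ge\|v\|/64-2\Lambda\|e\|\ge\|v\|/128$. By Lemma \ref{lem:norm}(ii) the left side of \eqref{eq:EV} is positive for $s\ne0$. Thus $E$ and $V$ are linearly independent. Replacing $V$ by $-V$ preserves \eqref{eq:EV}, so we may assume that $\|E+\gamma cV\|\ge\gamma c\|V\|$.

On $P=\{sE+tV:0\le s,t\le b\}$ define
$$T(sE+tV)=\gamma csV,\qquad\tilde T=T+bE.$$
Both maps send $P$ into $P$. By \eqref{eq:basic}, \eqref{eq:EV} and Lemma \ref{lem:red}(ii), both define pairs of type two with $d=\|y\|\in[3/4,5/4]$. Their fixed points are $0$ and $b(E+\gamma cV)$. After scaling by $1/d$, the pairs differ by $b\|E\|/d\le\|e\|/n$. Their equilibria differ by at least $\gamma cb\|V\|/d\ge\gamma\|v\|/(C_0n)$.
\end{proof}

\subsection{H\"older estimates}

\begin{theorem}\label{th:two}
Let $\delta_X(t)\ge Ct^q$. There is $M$, depending only on $C,q,\alpha,\beta$, such that for $0<\eps\le1/2$,
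$$
\frac{\Omega_X(\eps)}{M\log(1/\eps)}\le\omega_X(\eps)\le M\log(1/\eps)\,\Omega_X(\eps).
$$
\end{theorem}

\begin{proof}
Let $x,v,e$ be as in Definition \ref{def:Omega}. If $\|v\|\le2C_0\eps$, then $\|v\|\le2C_0\,\omega_X(\eps)$. Otherwise \eqref{eq:basic} and Lemma \ref{lem:norm}(ii) give
$$\Delta(x,e)-\Delta(x,v/2)\ge\tfrac12\Delta(x,v)\ge C(\eps/2)^q.$$
Thus Lemma \ref{lem:market} applies to $x,v/2,e$ with $n=O(\log(1/\eps))$. It gives $\omega_X(\eps)\ge\gamma\|v\|/(2C_0n)$, which proves the lower bound.

For the upper bound we use the notation of \eqref{eq:ue}. Put $t=\sup\{\Psi(w):w\in H,\ \|w\|\le\eps\}\in(0,1]$, and let $N$ be the gauge of $\{w\in H:\Psi(w)\le t\}$. Then
$$N(w)\le\|w\|/\eps,\qquad\|w\|\le\Omega_X(\eps)N(w).$$
Choose $n=O(\log(1/\eps))$ with $k^n<2C(\eps/4)^q$. If $w,w'\in P$ and $N(w-w')\le1$, then \eqref{eq:T} and Lemma \ref{lem:norm}(ii) give $\|T^nw-T^nw'\|\le\eps/2$. Hence $N(T^nw-T^nw')\le1/2$.

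Dividing the segment $[\eta,\tilde\eta]\subset P$ into $\lceil N(u)\rceil$ equal parts, we obtain $N(T^n\tilde\eta-\eta)\le(N(u)+1)/2$. Also $N(T^j\tilde\eta-T^{j+1}\tilde\eta)\le1$ for every $j\ge0$, by \eqref{eq:T}. Therefore $N(u)\le n+(N(u)+1)/2$, and $\|u\|\le(2n+1)\Omega_X(\eps)$.
\end{proof}

\begin{theorem}\label{th:type}
Let $\dim X=\infty$. If $\omega_X(\eps)=O(\eps^\theta)$ as $\eps\to0$, then $\theta\le p_X/q_X$.
\end{theorem}

\begin{proof}
Write $p=p_X$ and $q=q_X$. Since $\omega_X(\eps)\ge\eps$, we have $\theta\le1$. Suppose that $p/q<\theta'<\theta$. By Theorem \ref{th:upper}(I) there is $K$ with $\omega_X(\eps)\le K\eps^\theta$ on $(0,1]$. We claim that for all sufficiently small $s>0$,
\begin{equation}\label{eq:comp}
\Delta(x,e)\le\Delta(x,v)+s^3\qquad\text{if }\ \|x\|\le1,\ \ \|e\|\le s,\ \ \dist(v,\R x)\ge8s^{\theta'}.
\end{equation}

If $\|x\|\le\|v\|/2$, then $\Delta(x,v)\ge\|v\|\ge2s\ge\Delta(x,e)$. Otherwise put $d=\|x\|$ and $v'=\pi v/8$, with $\pi$ as in Lemma \ref{lem:norm}. Then $x\perp v'$, $\|v'\|\ge s^{\theta'}\ge C_0s$ and $\Delta(x,v')\le\Delta(x,v/4)\le\Delta(x,v)$. If \eqref{eq:comp} fails, we apply Lemma \ref{lem:market} to $x/d$, $v'/d$, $e/d$ and the least $n$ with $2^n>4s^{-2}$. Since $d\le1$, we get
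$$\frac{\gamma s^{\theta'}}{C_0nd}\le K\Big(\frac s{nd}\Big)^\theta\le\frac{Ks^\theta}d.$$
This is impossible for small $s$, because $n=O(\log(1/s))$. The claim follows.

We now use Lindeberg's replacement method. For large $N$, Lemma \ref{lem:mp} gives vectors $a_1,\dots,a_N$ for the exponent $p$ and $b_1,\dots,b_{2N}$ for the exponent $q$. Put $s=\frac12N^{-1/p}$ and $t=\frac18N^{-1/q}$. Since $\theta'>p/q$, we may assume that $t\ge64s^{\theta'}$.

Take independent random vectors $Y_i,Z_i$, $1\le i\le N$, with $Y_i$ uniform on $\{\pm sa_i\}$ and $Z_i$ uniform on $\{\pm tb_{2i-1},\pm tb_{2i}\}$. Then $\|\sum Y_i\|\ge1/4$ and $\|\sum Z_i\|\le1/8$. Fix $i$ and condition on $x=\sum_{j<i}Y_j+\sum_{j>i}Z_j$, whose norm is at most $5/8$.

At least one $b\in\{b_{2i-1},b_{2i}\}$ has $\dist(b,\R x)\ge1/4$. If not, call the two vectors $b',b''$, ordered so that $\|b'-\lambda'x\|<1/4$ and $\|b''-\lambda''x\|<1/4$ with $|\lambda''|\le|\lambda'|$. Then $\lambda'\ne0$ and $\|b''-(\lambda''/\lambda')b'\|<1/2$, contrary to their choice.

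By \eqref{eq:comp} with $v=tb/2$,
$$
\mathbb E\|x+Y_i\|-\|x\|=\tfrac12\Delta(x,sa_i)\le\tfrac14\Delta(x,tb)+s^3\le\mathbb E\|x+Z_i\|-\|x\|+s^3.
$$
Averaging over $x$ and summing over $i$ gives $\frac14\le\frac18+Ns^3\le\frac18+\frac18N^{-1/2}$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:lattice}
\begin{enumerate}[\normalfont (i)]
\item Let $X=L_r(\mu)$ be infinite dimensional, $1<r<\infty$. Then $\omega_X(\eps)=O(\eps^{\min\{r/2,2/r\}})$, and no equivalent uniformly convex norm gives a larger exponent.
\item Let $X$ be an infinite dimensional uniformly convex Banach lattice. The supremum of the exponents attained by equivalent uniformly convex norms equals $p_X/q_X$.
\end{enumerate}
\end{corollary}

\begin{proof}
The moduli of smoothness and convexity of $L_r$ have power types $p_X=\min\{r,2\}$ and $q_X=\max\{r,2\}$. For $1<p<p_X$ and $q>q_X$, a lattice as in (ii) has an equivalent norm that has both smoothness of power type $p$ and convexity of power type $q$ \cite[1.f.9, 1.d.8, 1.f.1]{LT}. Apply Theorems \ref{th:upper}(II) and \ref{th:type}.
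\end{proof}

\subsection{Lipschitz estimates}

Condition (b) below is a symmetric analogue, for norms, of the round sections condition of Kovalev and Maldonado \cite{KM} for convex potentials of quasiconformal maps. Their theory suggests the doubling and regularity properties used in the next two proofs. We prove the forms we need directly.

\begin{theorem}\label{th:lip}
Let $\dim X\ge3$. The following are equivalent:
\begin{enumerate}[\normalfont (a)]
\item $L_X<\infty$;
\item there is $R\ge1$ such that $\|x+e\|+\|x-e\|\le\|x+v\|+\|x-v\|$ whenever $x\perp v$ and $\|v\|\ge R\|e\|$.
\end{enumerate}
If they hold, then $X$ is isomorphic to a Hilbert space, with Banach--Mazur distance at most $38\,C_0L_X/\gamma$.
\end{theorem}

\begin{proof}
Assume (a) and put $R=2C_0L_X/\gamma\ge C_0$. If (b) failed, we could normalize $\|x\|=1$, and Lemma \ref{lem:market} would give $\gamma\|v\|\le C_0L_X\|e\|$ with $e\neq0$. This contradicts $\|v\|\ge R\|e\|$.

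Assume (b). Let $\varphi$ norm a unit vector $h$. Put $H=\ker\varphi$, $R_1=8R$ and $\psi(w)=\|h+w\|-1$. Parts (i) and (iii) of Lemma \ref{lem:norm} give, for $w,e,v\in H$,
\begin{equation}\label{eq:round}
\Delta(h+w,e)\le\Delta(h+w,v)\qquad\text{if }\ \|w\|\le\tfrac12,\ \ R_1\|e\|\le\|v\|\le\tfrac12.
\end{equation}

\emph{The isomorphism.} Let $E\neq\{0\}$ be a finite dimensional subspace of $H$. Take a smooth $\zeta\ge0$ on $E$, positive near $0$ and supported in $\{\|w\|\le1/2\}$. Consider the quadratic form
$$
Q(v)=\int_E\psi\,\zeta_{vv}=\lim_{t\to0}t^{-2}\int_E\Delta(h+w,tv)\,\zeta(w)\,dw.
$$
If $Q(v)=0$, then the nonnegative measure $\psi_{vv}$ vanishes near $0$. So $\psi$ is affine along $v$ near $0$, and $v=0$ by Lemma \ref{lem:norm}(ii). By \eqref{eq:round}, $Q(e)\le R_1^2Q(v)$ for all unit vectors $e,v\in E$. Hence a multiple of $\sqrt Q$ is a Euclidean norm on $E$ with
\begin{equation}\label{eq:euclid}
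|w|\le\|w\|\le R_1|w|.
\end{equation}
A pointwise limit along an ultrafilter on the directed set of all such $E$ gives a Hilbert norm on $H$ satisfying \eqref{eq:euclid}. For $x=ah+w$ with $w\in H$,
$$\frac1{\sqrt5}\sqrt{a^2+|w|^2}\le\|x\|\le\sqrt{1+R_1^2}\,\sqrt{a^2+|w|^2}.$$
So the distance from $X$ to a Hilbert space is at most $19R$.

\emph{Proof of {\rm (a)}.} Put $M(r)=\sup\{\psi(w):w\in H,\ |w|\le r\}$, $r_0=1/(2R_1)$ and $\tau=1/(4R_1^4)$. Let $0<r\le r_0$ and $|a|=1$. Since $\dim H\ge2$, there is $b$ such that $a,b$ are orthonormal. Inequality \eqref{eq:round} applies to
$$w=(1-\tau)ra,\qquad e=2\tau ra,\qquad v=\sqrt\tau\,rb.$$
Here $|w\pm v|\le r$. Since $\psi\ge0$ on $H$, we get $\psi(w+e)\le2M(r)$. Thus $M((1+\tau)r)\le2M(r)$. Iteration gives $C_R$, depending only on $R$, such that
$$M(2r)\le C_RM(r/R_1^2)\qquad(0<r\le r_0/2).$$

Now let $h,u,e$ be as in \eqref{eq:ue} with $u\ne0$, so that $e\ne0$. Suppose that $r=|u|\le r_0/2$. By \eqref{eq:round} at $w=0$ we have $M(r/R_1^2)\le\Psi(u)$. For $\lambda=|u|/|e|$, inequality \eqref{eq:grow} yields
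$$
\lambda(1-k)\Psi(u)\le\Psi(u+\lambda e)\le2M(2r)\le2C_R\Psi(u).
$$
Hence $\|u\|\le2R_1C_R\,\eps/(1-k)$.

If $|u|>r_0/2$, then Lemma \ref{lem:norm}(ii) and \eqref{eq:basic} give $\Psi(u)\ge c\|u\|$, with $c>0$ depending only on $R$ and $\delta_X$. By \eqref{eq:grow}, $\|u\|\le2\eps/(c(1-k))$.
\end{proof}

\begin{theorem}\label{th:hilbert}
Let $\dim X\ge3$. Then
$$L_X\ge\frac1{1-\sqrt{\alpha+\beta}},$$
with equality if and only if the norm of $X$ comes from an inner product.
\end{theorem}

\begin{proof}
We may assume that $L_X<\infty$. Passing to a subspace does not increase $L_X$, and the parallelogram law can be checked on planes. In view of Theorem \ref{th:upper}(III), it is therefore enough to treat $\dim X=3$.

\emph{Step 1: regularity of the norm.} Let $\varphi$ norm a unit vector $h$. Put $H=\ker\varphi$ and $g(w)=\|h+w\|$ for $w\in H$. Fix Euclidean coordinates in the plane $H$, and let $U=\{w\in H:\|w\|<1/4\}$.

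By Theorem \ref{th:lip}, inequality \eqref{eq:round} holds. On $U$ it passes to the mollifications $g_m$ of $g$. So the larger eigenvalue of $D^2g_m$ is at most a fixed multiple of the smaller one, and $|D^2g_m|^2\le K\det D^2g_m$ with $K$ independent of $m$. By convexity, $\int_U\det D^2g_m$ is the area of $\nabla g_m(U)$. These areas are bounded, because $g$ is Lipschitz. Hence $g\in W^{2,2}(U)$.

As $t\downarrow0$, the functions $g^t(w)=(g(tw)-g(0))/t$ converge locally uniformly to the directional derivative of $g$ at $0$. This derivative is linear, since $\int_U|D^2g^t|^2=\int_{tU}|D^2g|^2\to0$. The formula
\begin{equation}\label{eq:hom}
\|z\|=\varphi(z)\,g\big(z/\varphi(z)-h\big)\qquad(\varphi(z)>0)
\end{equation}
shows that the norm is differentiable at $h$. As $h$ was arbitrary, the norm is $C^1$ away from $0$.

By Alexandrov's theorem \cite[Section 6.4]{EG}, $g$ has a second order Taylor expansion at almost every point of $U$, with quadratic part given by $D^2g$. Since $g$ is not affine near $0$, there are such points $w_j\to0$ with $D^2g(w_j)\ne0$. By \eqref{eq:round} these Hessians are positive definite.

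By \eqref{eq:hom}, the norm has a second order expansion at $y_j=h+w_j$. Its Hessian there is positive semidefinite, vanishes on $\R y_j$ and is positive definite on $H$. Thus its kernel is $\R y_j$. Let $\varphi_j$ norm $y_j$ and put $H_j=\ker\varphi_j$. Then $\varphi_j\to\varphi$, and for some Euclidean norm $|\cdot|$ on $H_j$,
\begin{equation}\label{eq:taylor}
\|y_j+w\|-\|y_j\|=(1+o(1))\,|w|^2\qquad(w\in H_j,\ w\to0).
\end{equation}

\emph{Step 2: the lower bound.} Let $u,w\in H_j$ and $|w|<\sqrt k\,|u|$. Choose a linear map $T$ of $H_j$ with $Tu=w$ and Euclidean operator norm less than $\sqrt k$. By \eqref{eq:taylor}, $T$ satisfies \eqref{eq:conv} on a small disc $P$ centered at $0$. For small $t>0$ the map $\tilde T=T+t(u-w)$ also sends $P$ into $P$ and satisfies \eqref{eq:conv}. The fixed points of the two maps are $0$ and $tu$. By Lemma \ref{lem:red}(ii) and continuity,
\begin{equation}\label{eq:disc}
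\|u\|\le L_X\|u-w\|\qquad(u,w\in H_j,\ |w|\le\sqrt k\,|u|).
\end{equation}
The choice $w=\sqrt k\,u$ gives $L_X\ge1/(1-\sqrt k)$.

\emph{Step 3: the case of equality.} Let $L_X=1/(1-\sqrt k)$ and $0\ne u\in H_j$. By \eqref{eq:disc}, the point $(1-\sqrt k)u$ minimizes $\|\cdot\|$ on the circle $\{z:|z-u|=\sqrt k\,|u|\}$. So the derivative of $\|\cdot\|$ at this point vanishes in the direction that is $|\cdot|$-orthogonal to $u$. By homogeneity the same is true at $u$. Hence $\|\cdot\|$ is constant on every circle centered at $0$, and the parallelogram law holds on $H_j$.

Letting $j\to\infty$, we get the parallelogram law on $H$. Every plane through $0$ arises as such an $H$. By the Jordan--von Neumann theorem \cite{JN}, the norm comes from an inner product.
\end{proof}

\section{Application of the Main Results to Calibrated Duopoly Markets}

\subsection{Response functions known up to an error}

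\begin{assumption}\label{as:1}
Two firms have production sets $A_x,A_y$ at distance $d>0$ and a set $D$ of admissible output pairs, as in Definition \ref{def:two}. The true response functions $(F,f)$ and the calibrated ones $(\tilde F,\tilde f)$ are pairs of type two on $D$, and they differ by at most $\eps$.
\end{assumption}

Under this assumption the following hold.
\begin{enumerate}[\normalfont (I)]
\item The equilibrium output of each firm is predicted with error at most $d\,\omega_X(\eps/d)$.
\item If bundles of goods are measured in a Euclidean norm, the error is at most $\eps/(1-\sqrt{\alpha+\beta})$, whatever $d$ and the number of goods.
\item With three or more goods, every other uniformly convex norm admits a market with affine response functions in which the bound (II) fails.
\end{enumerate}

These statements follow from Theorems \ref{th:upper} and \ref{th:hilbert}. For (III), note that the proofs of (a)$\Rightarrow$(b) in Theorem \ref{th:lip} and of Theorem \ref{th:hilbert} apply the linear estimate only to affine pairs.

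\subsection{Example in which each firm produces three goods}

Let $X=\ell_r^3$ with $1<r<\infty$, $r\neq2$, and let $h=(1,1,0)$. Put
$$
(E,V,a,b)=\begin{cases}\big((0,0,1),\ (1,-1,0),\ r,\ 2\big),&r<2,\\[2pt] \big((1,-1,0),\ (0,0,1),\ 2,\ r\big),&r>2,\end{cases}
\qquad\theta=\frac ab=\min\Big\{\frac r2,\frac2r\Big\}.
$$
On $[-1/2,1/2]$ the function $(1+s)^r+(1-s)^r-2$ is comparable to $s^2$. Hence there are $c_1,c_2>0$ such that
$$
c_1(|s|^a+|t|^b)\le\|h+sE+tV\|-\|h\|\le c_2(|s|^a+|t|^b)\qquad(|s|,|t|\le1/2).
$$
For $0\le s,t\le1/2$ let $y(s,t)=(0,1,0)+sE+tV$ and $x(s,t)=h+y(s,t)$. These bundles form the production sets $A_y$ and $A_x$, which are at distance $d=2^{1/r}$. We take the full product $D=A_x\times A_y$.

Fix $0<\lambda\le1/2$ with $c_2\lambda^b\le\alpha c_1$. For $0\le\eps\le1/2$ define
$$
F_\eps\big(x(s,t),\,\cdot\,\big)=x(\eps,\lambda s^\theta),\qquad f_\eps\big(\,\cdot\,,y(s,t)\big)=y(\eps,\lambda s^\theta).
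$$
Let $x=x(s_1,t_1)$ and $v=y(s_2,t_2)$. Since $|s_1^\theta-s_2^\theta|\le|s_1-s_2|^\theta$, for all $y\in A_y$ and $u\in A_x$ we have
$$
\|F_\eps(x,y)-f_\eps(u,v)\|-d\le c_2\lambda^b|s_1-s_2|^a\le\alpha(\|x-v\|-d).
$$
As $\|y-u\|\ge d$, each $(F_\eps,f_\eps)$ is a pair of type two. It differs from $(F_0,f_0)$ by the constant $\eps E$, while the equilibrium moves by $\eps E+\lambda\eps^\theta V$.

Every $L_r(\mu)$ of dimension at least three contains $\ell_r^3$ isometrically. Together with Theorem \ref{th:upper}, which also covers $r=2$, this gives for all such spaces
$$\omega_{L_r}(\eps)\asymp\eps^{\min\{r/2,\,2/r\}}\qquad(\eps\to0).$$
In particular, being isomorphic to a Hilbert space is not sufficient for a linear estimate.

Take for instance $r=4$ and $\lambda=1/2$. Then $\|h+sE+tV\|^4=2+12s^2+2s^4+t^4$. By the mean value theorem the contractive inequality holds for every $\alpha\ge\frac{\lambda^4}{12}(5/2)^{3/4}$, and so for $\alpha\ge1/96$. The error affects only the first two goods, but the equilibrium output of the third changes by $\sqrt\eps/2$.

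\begin{center}
\captionof{table}{Change of the equilibrium output of the third good for $r=4$}
\begin{tabular*}{0.9\textwidth}{@{\extracolsep{\fill}}lrrrr}
\hline
$\eps$&$10^{-2}$&$10^{-4}$&$10^{-6}$&$10^{-8}$\\
\hline
change&0.05&0.005&0.0005&0.00005\\
\hline
change divided by $\eps$&5&50&500&5000\\
\hline
\end{tabular*}
\end{center}

\subsection{Conclusion}

For pairs of type two with $\alpha,\beta>0$, the reliability of a calibrated equilibrium depends on the norm. In dimension at least three, a linear estimate holds exactly under condition (b) of Theorem \ref{th:lip}, and its constant is smallest exactly in Hilbert spaces. In infinite dimensions the H\"older exponent is at most $p_X/q_X$, and for Banach lattices this value can be approached by renorming.

Three questions are not settled here. We do not know whether the logarithms in Theorem \ref{th:two} are needed. We have not determined the best exponent over renormings for spaces other than lattices. Finally, for general norms our examples use convex sets $D$ that are not products, and we do not know whether Theorems \ref{th:two}--\ref{th:hilbert} remain true if only $D=A_x\times A_y$ is allowed.

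\begin{thebibliography}{99}

\bibitem{EV} A.~Eldred, P.~Veeramani, Existence and convergence of best proximity points, J. Math. Anal. Appl. 323 (2006) 1001--1006.

\bibitem{GL} D.~Guo, V.~Lakshmikantham, Coupled fixed points of nonlinear operators with applications, Nonlinear Anal. 11 (1987) 623--632.

\bibitem{SK} W.~Sintunavarat, P.~Kumam, Coupled best proximity point theorem in metric spaces, Fixed Point Theory Appl. 2012, Article 93.

\bibitem{DKRZ} Y.~Dzhabarova, S.~Kabaivanov, M.~Ruseva, B.~Zlatanov, Application of coupled fixed (or best proximity) points in market equilibrium in oligopoly markets, arXiv:2008.03337 (2020).

\bibitem{Z} B.~Zlatanov, Error estimates for approximating best proximity points for cyclic contractive maps, Carpathian J. Math. 32 (2016); arXiv:1504.02595.

\bibitem{IZ} A.~Ilchev, B.~Zlatanov, Error estimates for approximation of coupled best proximity points for cyclic contractive maps, Appl. Math. Comput. 290 (2016) 412--425.

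\bibitem{KZZ} S.~Kabaivanov, V.~Zhelinski, B.~Zlatanov, Coupled fixed points for Hardy--Rogers type of maps and their applications in the investigations of market equilibrium in duopoly markets for non-differentiable, nonlinear response functions, arXiv:2110.01496 (2021).

\bibitem{ZZ} V.~Zhelinski, B.~Zlatanov, On the UC and UC$^*$ properties and the existence of best proximity points in metric spaces, arXiv:2303.05850 (2023).

\bibitem{GR} A.~Gupta, M.~Rohilla, On coupled best proximity points and Ulam--Hyers stability, arXiv:1908.07225 (2019).

\bibitem{CMKM} B.~S.~Choudhury, N.~Metiya, S.~Kundu, P.~Maity, Existence and stability of solutions of a global setvalued optimization problem, Yugoslav Journal of Operations Research.

\bibitem{G} M.~de Guzm\'an, Differentiation of Integrals in $\R^n$, Lecture Notes in Math. 481, Springer, 1975.

\bibitem{MP} B.~Maurey, G.~Pisier, S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach, Studia Math. 58 (1976) 45--90.

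\bibitem{GK} M.~Gabeleh, H.-P.~A.~K\"unzi, Some remarks on ``Convergence of Picard's iteration using projection algorithm for noncyclic contractions'', arXiv:1907.01494 (2019).

\bibitem{Bj} B.~O.~Bj\"ornest{\aa}l, Local Lipschitz continuity of the metric projection operator, Banach Center Publ. 4 (1979) 43--53.

\bibitem{LT} J.~Lindenstrauss, L.~Tzafriri, Classical Banach Spaces II: Function Spaces, Springer, 1979.

\bibitem{KM} L.~V.~Kovalev, D.~Maldonado, Mappings with convex potentials and the quasiconformal Jacobian problem, Illinois J. Math. 49 (2005) 1039--1060.

\bibitem{EG} L.~C.~Evans, R.~F.~Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, 1992.

\bibitem{JN} P.~Jordan, J.~von Neumann, On inner products in linear, metric spaces, Ann. of Math. 36 (1935) 719--723.

\end{thebibliography}

\end{document}
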